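Claude

*Autonomous unpublished manuscript*

# APPROXIMATE MINIMUM-COST FLOWS WITH ARBITRARY LINEAR SIDE CONSTRAINTS IN $\varepsilon^{-2}S^{1+o(1)}$ TIME

We study minimum-cost flows subject to any number of linear side constraints $Ax\le b$, with coefficients of either sign. Let $S$ be the total number of nodes, arcs and nonzeros of $A$, and suppose that the integer data, $1/\varepsilon$ and $1/\eta$ are at most quasi-polynomial in $S$. We give a deterministic $\varepsilon^{-2}S^{1+o(1)}$-time algorithm that either finds that no feasible flow costs at most $C$, or returns a flow of cost at most $C+\eta$ that meets all demands and capacities exactly and satisfies $Ax\le b+\varepsilon|A|x+\eta\mathbf 1$. Without the network, the same guarantee takes $\tilde O(\varepsilon^{-2}S)$ operations for every linear program with bounded nonnegative variables. This carries width-independent approximation from packing and covering constraints to general ones. As an application, we approximate the time horizon of $K$-commodity flows over time, with costs, node storage and any number of sources and sinks, in $\varepsilon^{-4}KM(KM/\varepsilon)^{o(1)}$ time on an $N$-node $M$-arc network, up to an error $\eta$ in the cost and the inventories. The condensed networks previously used for this problem have size of order $\varepsilon^{-2}KNM$.

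*Key words:* Approximation algorithm, network flow with side constraints, width-independent linear programming, multicommodity flow over time, potential reduction

**1. Introduction.** Let $G$ be a directed graph with $N$ nodes and $M$ arcs, loops and parallel arcs allowed. Let $X$ be the polytope of flows $0\le x\le u$ that meet given, balanced supplies and demands at the nodes. This paper concerns the feasibility problem

$$x\in X,\qquad c^Tx\le C,\qquad Ax\le b. \tag{1.1}$$

The *side constraints* $Ax\le b$ are arbitrary in number, and each may have coefficients of both signs. We assume that all data are integers of absolute value at most $U$, that $u>0$, and that $A$ has no zero row. Rational data with a common denominator are covered by scaling. The size $S$ of the problem is $N+M$ plus the number of nonzeros of $A$.

For $\varepsilon,\eta\in(0,1)$, an *$(\varepsilon,\eta)$-approximate solution* of (1.1) is a vector with

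$$x\in X,\qquad c^Tx\le C+\eta,\qquad (A-\varepsilon|A|)\,x\le b+\eta\mathbf 1, \tag{1.2}$$

where $|A|$ is the matrix of absolute values and $\mathbf 1$ is the all-ones vector. To *solve* (1.1) *approximately* is to find such a vector, or to report correctly that (1.1) is infeasible. The minimization version follows by bisection on $C$.

Conservation and capacities hold exactly in (1.2). The tolerance $\eta$ will enter our operation counts only through its logarithm. The one substantial concession is that each coefficient of $A$ moves by $\varepsilon$ times its own magnitude. This is the componentwise backward error of Oettli and Prager [15].

The cost-constrained $K$-commodity flow problem is the case where $G$ consists of $K$ copies of a network and the rows of $A$ are the mutual capacities. Grigoriadis and Khachiyan [9] approximate it by $\tilde O(\varepsilon^{-2}K)$ single-commodity minimum-cost flows, where $\tilde O$ hides logarithmic factors. Each of these now takes almost-linear time [3, 6], or nearly linear expected time [20]. Chen, Graur and Sidford [4] lower the dependence on $\varepsilon$ to $\varepsilon^{-1}$ for concurrent and related flows, and Kolmogorov [14] admits covering rows beside packing rows. For explicit programs with packing and covering rows, Young [21] obtains $\tilde O(\varepsilon^{-2}S)$ time.

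In all of these results the coefficients of a coupling row have one sign, so its right-hand side tells us in advance the scale on which to measure the error. A row with both signs, such as $x_1\le 3x_2$, compares two quantities whose order of magnitude is unknown. Rows of this kind express gains, blending, proportional splitting and, as we shall see, the passage of time. First-order methods for general rows [16, 18] make an error of $\varepsilon$ times an a priori bound on the row, its *width*. Used to obtain (1.2), they take time polynomial in $U/\eta$. Our purpose is to remove the sign restriction without paying for the width.

We begin by bringing (1.1) to a form in which each side constraint involves just two arcs, in the spirit of Itai's homologous flows [12]. Let $H$ be a network with $n$ uncapacitated arcs, and let $Z$ be the set of nonnegative flows that meet its supplies and demands. Let $a>0$ be a cost vector, and let $\mathcal P$ be a set of disjoint ordered pairs $(e,e')$ of arcs, with coefficients $\gamma_e>0$. The *ratio-constrained problem* is

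$$z\in Z,\qquad a^Tz\le B,\qquad z_e\le\gamma_e z_{e'}\ \text{ for }(e,e')\in\mathcal P, \tag{1.3}$$

and an approximate solution of it satisfies

$$z\in Z,\qquad a^Tz\le B+\eta',\qquad z_e\le(1+\varepsilon)\gamma_e z_{e'}\ \text{ for }(e,e')\in\mathcal P. \tag{1.4}$$

Put $\eta'=\eta/4$ and $\sigma=1/\lceil 20SU^2/\eta\rceil$. We construct $H$, with $n=O(S)$, as follows.

1) Replace each arc $j=(v,w)$ by a new node with demand $u_j$, a path from $v$ to the new node, and a single arc from $w$ to the new node. Raise the supply of $w$ by $u_j$. The path has one arc for each nonzero of column $j$, or one arc if the column is zero. All its arcs carry the same flow $x_j$, and the single arc carries $u_j-x_j$. Charge $c_j$ on the first arc of the path if $c_j\ge0$, and $|c_j|$ on the single arc otherwise.

2) Add a node with demand $b_i$ for each row $i$, a root with supply $\sum_i b_i$, and a slack arc from the root to each row node. For each $A_{ij}\ne0$ add a *term arc* with flow $t_{ij}$, and pair it with the corresponding arc on the path of $j$. If $A_{ij}>0$, the term arc runs from the root to node $i$, and the pair requires $A_{ij}x_j\le t_{ij}$. If $A_{ij}<0$, it runs the other way, and the pair requires $t_{ij}\le|A_{ij}|x_j$.

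3) Join the root in both directions to every node of $G$ and every row node by artificial arcs of cost $3SU^2/\sigma$. Add $\sigma$ to the cost of every arc, and set $B=C+\sum_{c_j<0}|c_j|u_j+\eta'$.

A solution of (1.1) extends to a flow in $H$ with $t_{ij}=|A_{ij}|x_j$ and no artificial flow. Its entries sum to at most $5SU^2$, so the surcharge $\sigma$ costs at most $\eta'$, and (1.3) holds. Thus infeasibility of (1.3) implies that of (1.1).

Conversely, let $z$ satisfy (1.4), and read $x$ off the paths. Then $0\le x\le u$ and $c^Tx\le C+\eta/2$. Since $B+\eta'\le3SU^2$, the artificial arcs carry at most $\sigma$ in total. The pairs give $t_{ij}\ge(1-\varepsilon)A_{ij}x_j$ for $A_{ij}>0$, and $t_{ij}\le(1+\varepsilon)|A_{ij}|x_j$ for $A_{ij}<0$. Conservation at the row nodes therefore yields $(A-\varepsilon|A|)x\le b+\sigma\mathbf 1$.

It remains to correct a total imbalance of at most $\sigma$ at the nodes of $G$. If $\bar x\in X$, decompose $\bar x-x$ conformally into paths and cycles, and add only the paths to $x$. This gives a point of $X$ within $\sigma$ of $x$ in every coordinate. Hence, unless $X$ is empty, it has a point whose $j$th coordinate lies between $\sigma(\lfloor x_j/\sigma\rfloor-1)$ and $\sigma(\lfloor x_j/\sigma\rfloor+2)$ for all $j$. One maximum flow computation, with data that are multiples of $\sigma$, finds such a point. The cost and the rows change by at most $4SU\sigma\le\eta/5$, so the point satisfies (1.2).

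Finally, $H$ has an evident starting flow. Take $x=u/2$ and $t_{ij}=|A_{ij}|x_j$, send one unit on each slack arc, and balance the nodes with at least one unit on each artificial arc. We obtain $z^0\in Z$ and a number $R=(SU/\eta)^{O(1)}$, $R\ge2$, such that

$$z^0_e\le\gamma_ez^0_{e'}\ \text{ for }(e,e')\in\mathcal P,\qquad n,\,|B|\le R,\qquad a_e,\ z^0_e,\ \gamma_e,\ \eta'\in[1/R,R]. \tag{1.5}$$

**2. Results.** We count arithmetic operations, including the evaluation of powers, at unit cost. A number is *quasi-polynomial* in $n$ if it is at most $\exp(\log^{O(1)}n)$.

Our method for (1.3) changes the flow along one circulation at a time. For positive arc lengths $\ell$, write $\|\Delta\|_\ell=\sum_e\ell_e|\Delta_e|$. A *cycle oracle of quality* $\kappa\in(0,1]$ is a data structure that is initialized with a flow $z$, a gradient $g$, lengths $\ell$, and numbers $r,\delta>0$. It supports two operations.

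*Reset*$(e)$ returns the current value of $z_e$ and accepts new values of $g_e$ and $\ell_e$. We denote by $\tilde z_e$ the flow on $e$ at its last reset, or at initialization if there was none.

*Augment* either declares, correctly, that no circulation $\Delta\ne0$ has $g^T\Delta\le-r\|\Delta\|_\ell$, or implicitly adds to $z$ a circulation with

$$g^T\Delta=-\kappa r\delta,\qquad\|\Delta\|_\ell\le\delta. \tag{2.1}$$

Circulations may have entries of either sign. In the second case the oracle lists some arcs, including all those with $\ell_e|z_e-\tilde z_e|>\delta$, and the user resets the listed arcs.

**Proposition 1** (Chen, Kyng, Liu, Meierhans and Probst Gutenberg [5]). *Suppose that the numbers given to the oracle, and the reciprocals of $\ell_e$, $r$ and $\delta$, are quasi-polynomial in $n$. Then there is a deterministic cycle oracle of quality $n^{-o(1)}$ in which $t$ augmentations list at most $t\,n^{o(1)}$ arcs, and initialization followed by $t$ operations takes $(n+t)n^{o(1)}$ time.*

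This is the minimum-ratio cycle solver of [5], which records the flow on dynamic trees. The structure beneath it is fully dynamic, so any arc can be reset by deleting and reinserting it. In Section 3 we prove the following.

**Proposition 2.** *Given* (1.5) *and a cycle oracle of quality $\kappa$, one can find a point satisfying* (1.4)*, or establish that* (1.3) *is infeasible, in $O(\kappa^{-2}\varepsilon^{-2}\log^5R)$ rounds. A round consists of one initialization, at most $n$ augmentations, resets of the listed arcs and their partners, and a final reading of all arcs. If $R$, $1/\varepsilon$ and $1/\kappa$ are quasi-polynomial in $n$, the hypothesis of Proposition 1 holds.*

We draw four consequences.

First, with the oracle of Proposition 1 a round takes $S^{1+o(1)}$ time. So does the maximum flow computation of Section 1, by the deterministic algorithm of [3]. Hence:

**Theorem 1.** *Suppose that $U$, $1/\varepsilon$ and $1/\eta$ are quasi-polynomial in $S$. Then problem* (1.1)*, with an arbitrary matrix $A$, can be solved approximately in the sense of* (1.2) *by a deterministic algorithm in $\varepsilon^{-2}S^{1+o(1)}$ time.*

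Second, let $G$ have a single node, so that all arcs are loops and $X$ is a box. No final correction is needed, and there is an elementary oracle of quality 1.

Indeed, by conformal decomposition it suffices to look for a simple cycle with $g^T\Delta+r\|\Delta\|_\ell\le0$. A simple cycle of $H$, ignoring directions, is either the cycle that replaced a loop or two parallel arcs at the root. For a cycle of the first kind we store the signed sum of its gradients and the sum of its lengths. For a bundle of parallel arcs we keep the numbers $\pm g_e+r\ell_e$ in two heaps, one for each direction of traversal, and test the sum of the two minima. A nonpositive sum involves two distinct arcs, since $\ell>0$. We maintain a list of the cycles and bundles that pass their test.

An arc is listed when its length, times the total absolute amount pushed through it since its last reset, exceeds $\delta$. By (2.1), $t$ augmentations list at most $t$ arcs. A cycle of the first kind needs only a counter for the net amount pushed, a counter for the absolute amount, and a heap of the counter values at which its arcs fall due. Each operation thus takes $O(\log n)$ amortized time. The next theorem therefore uses no outside result.

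**Theorem 2.** *Every system $0\le x\le u$, $c^Tx\le C$, $Ax\le b$ with integer data bounded by $U$ can be solved approximately in the sense of* (1.2) *by a deterministic algorithm in $O(\varepsilon^{-2}S\log^6(SU/\eta))$ operations.*

Up to logarithmic factors, this is the bound of [21] for mixed packing and covering, now with no condition on signs. We know of no earlier width-independent bound close to linear for general rows, with or without a network. For pure packing programs [1] and ordinary multicommodity flows [4], the known dependence $\varepsilon^{-1}$ is better than ours.

Third, (1.2) bounds a backward error, and for an ill-conditioned program it need not place $x$ near the feasible set. It does give an ordinary approximation scheme for

$$\min_{x\in X}\ \max_i\ \frac{P_ix+P_{i0}}{Q_ix+Q_{i0}},$$

where the rows $P_i,Q_i$ are nonnegative and integral, and $P_{i0},Q_{i0}$ are positive integers. The resource-sharing problem for flows in [9] is the case of constant denominators. For a trial value $t$, apply Theorem 1 to the rows $(P_i-tQ_i)x\le tQ_{i0}-P_{i0}$ with $\eta=\varepsilon$. Then (1.2) gives

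$$(1-\varepsilon)(P_ix+P_{i0})\le(1+\varepsilon)\,t\,(Q_ix+Q_{i0}).$$

Bisection on $t$ finds the optimum within a factor $1+O(\varepsilon)$, under the assumptions and in the time of Theorem 1.

Fourth, side constraints of mixed sign can represent transit times. Consider a network with $N$ nodes, none isolated, and $M$ arcs. Arc $e$ has a transit time $\tau_e$ and a mutual capacity $u_e$. Commodity $k=1,\dots,K$ has individual capacities $u^k_e$, costs $c^k_e$, and a supply $\alpha^k_v$ and demand $\omega^k_v$ at each node.

A *flow over time with horizon* $T$ consists of inflow rates $f^k_e(\theta)\ge0$ that vanish outside $[0,T-\tau_e]$ and obey $f^k_e\le u^k_e$ and $\sum_kf^k_e\le u_e$. With $F^k_e(\theta)=\int_{-\infty}^\theta f^k_e$, its *inventories*

$$I^k_v(\theta)=\alpha^k_v+\sum_{e\text{ into }v}F^k_e(\theta-\tau_e)-\sum_{e\text{ out of }v}F^k_e(\theta)$$

must be nonnegative at all times and equal $\omega^k_v$ at time $T$. Storage at the nodes is free, and the cost is $\sum_{k,e}c^k_eF^k_e(T)$. Section 4 proves the following.

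**Theorem 3.** *Let the above data and $C$ be nonnegative integers at most $U$, and let $T$ be a ratio of two positive integers at most $U$. Suppose that $U$ and $1/\eta$ are quasi-polynomial in $KM/\varepsilon$. Each of the following tasks can be performed deterministically in $\varepsilon^{-4}KM(KM/\varepsilon)^{o(1)}$ time.*

(a) *Report correctly that no flow over time has horizon $T$ and cost at most $C$, or compute piecewise constant rates with horizon $(1+\varepsilon)T$ and cost at most $C+\eta$ that meet all capacities and demands exactly and keep every inventory at least $-\eta$.*

(b) *In the absence of a budget, compute within a factor $1+\varepsilon$ the least horizon of an exact flow over time, or report that no horizon suffices.*

The flow in (a) is exact if each node is lent $\eta$ units of each commodity, which it holds again at the end. Part (b) returns the value of the horizon, and does not construct an exact flow.

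The exact problems are NP-hard with a budget [13] or with several commodities [10]. For one commodity without costs they are polynomial, through submodular function minimization [11, 17]. The approximation scheme of Fleischer and Skutella [8] works on a condensed time-expanded network with order $N/\varepsilon^2$ layers, and thus with order $\varepsilon^{-2}KNM$ variables. It has no error $\eta$. For fixed $\varepsilon$, Theorem 3 removes the factor $N$ and is almost linear in the size of the input. The analogous factor for a single time-constrained path was recently removed by Ashvinkumar [2].

**3. Optimization with ratio constraints.** We now prove Proposition 2. Let $\Gamma(z)=a^Tz-B$. We may assume $\Gamma(z^0)>\eta'$, since otherwise $z^0$ satisfies (1.4). Set

$$\lambda=24\ln R,\qquad\Theta=100n,\qquad q=\left\lceil\frac{\ln(\lambda\Theta)}{\ln(1+\varepsilon)}\right\rceil,$$

so that $q\ge2$ and $q=O(\varepsilon^{-1}\log R)$.

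For $z>0$ let $\beta_e=16z_e^{-1/\lambda}$. For a pair $(e,e')$ let $\rho_e=z_e/(\gamma_ez_{e'})$ and $h_e=h_{e'}=\rho_e^q$. For an unpaired arc let $h_e=0$. Define

$$\Psi(z)=\lambda\sum_e\beta_e+\sum_{(e,e')\in\mathcal P}\rho_e^q,\qquad\Phi(z)=\Theta\ln\Gamma(z)+\Psi(z).$$

Without the pairs, $\Phi$ is essentially the potential of Chen et al. [6]. We reduce it by minimum-ratio cycles as they do, an approach that goes back to Wallacher and Zimmermann [19]. The new terms $\rho_e^q$ take the place of the exponential penalties used in [9]. They are homogeneous of degree zero, so they need no knowledge of the scale of a pair. They are not convex, and inequality (3.4) below serves in place of convexity.

Call $z\in Z$ *admissible* if $z>0$, $\Gamma(z)\ge\eta'/2$ and $\Phi(z)\le\Phi(z^0)$.

**Lemma 1.** *An admissible $z$ has $\Phi(z^0)-\Phi(z)\le\lambda\Theta/2$ and $\Theta^{-\lambda}\le z_e\le R^{12}$. Moreover,*

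$$\beta_e\ge8,\qquad\sum_e\beta_e\le\Theta/2,\qquad\sum_e(\beta_e+h_e)\le\lambda\Theta,\qquad\rho_e\le1+\varepsilon. \tag{3.1}$$

*Proof.* By (1.5), at $z^0$ we have $\beta_e\le17$ and $\rho_e\le1$, so $\Psi(z^0)\le\lambda\Theta/4$. Also $\Gamma(z^0)\le R^4$ and $\Gamma(z)\ge R^{-2}$. Therefore

$$\Psi(z)+\big(\Phi(z^0)-\Phi(z)\big)=\Psi(z^0)+\Theta\ln\frac{\Gamma(z^0)}{\Gamma(z)}\le\frac{\lambda\Theta}2 .$$

Both summands on the left are nonnegative, so each is at most $\lambda\Theta/2$. The bound on $\Psi(z)$ gives the last three inequalities of (3.1), and also $z_e\ge\Theta^{-\lambda}$.

Next, $\Phi(z)\le\Phi(z^0)$ implies $\Gamma(z)\le\Gamma(z^0)\exp(\Psi(z^0)/\Theta)\le R^{10}$. Hence $z_e\le(\Gamma(z)+B)/a_e\le R^{12}=\exp(\lambda/2)$, and $\beta_e\ge16\exp(-1/2)\ge8$. ∎

For a parameter $\mu>0$, let $g(z)$ be the gradient of $a^Tz/\mu+\Psi(z)$, and define lengths $\ell(z)$ as follows:

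$$g_e(z)=\frac{a_e}\mu-\frac{\beta_e}{z_e}\pm\frac{qh_e}{z_e},\qquad\ell_e(z)=\frac{q(\beta_e+h_e)}{z_e}. \tag{3.2}$$

The sign is $+$ on the first arc of a pair and $-$ on the second.

**Lemma 2.** *Let $z$ be admissible with $\Gamma(z)/\mu\ge3\Theta/4$, and let $z^*$ satisfy* (1.3). *Then $\Delta^*=z^*-z$ is a nonzero circulation, and*

$$g(z)^T\Delta^*\le-\frac{\|\Delta^*\|_{\ell(z)}}{4q\lambda}. \tag{3.3}$$

*Proof.* Put $y_e=z^*_e/z_e\ge0$. Consider a pair $(e,e')$, and write $\rho=\rho_e$. Its constraint at $z^*$ says that $y_{e'}\ge\rho y_e$, and its contribution to $g(z)^T\Delta^*$ is $q\rho^q(y_e-y_{e'})$. We claim that

$$q\rho^q(y_e-y_{e'})\le4y_e-\rho^q(y_e+y_{e'}). \tag{3.4}$$

Indeed,

$$\rho^q\big[(q+1)y_e-(q-1)y_{e'}\big]\le y_e\,\rho^q\big[q+1-(q-1)\rho\big].$$

The factor multiplying $y_e$ on the right is largest at $\rho=q/(q-1)$, where it equals $(q/(q-1))^q\le4$. This proves (3.4).

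The cost contributes $a^T\Delta^*/\mu\le-\Gamma(z)/\mu\le-3\Theta/4$; in particular $\Delta^*\ne0$. The terms $\lambda\beta_e$ contribute $\sum_e\beta_e(1-y_e)$. Adding these contributions and using (3.1), we get

$$g(z)^T\Delta^*\le-\frac{3\Theta}4+\frac\Theta2-\sum_e(\beta_e-4+h_e)y_e\le-\frac\Theta4-\frac12\sum_e(\beta_e+h_e)y_e .$$

On the other hand,

$$\|\Delta^*\|_{\ell(z)}=q\sum_e(\beta_e+h_e)|y_e-1|\le q\lambda\Theta+q\sum_e(\beta_e+h_e)y_e .$$

These two estimates give (3.3). ∎

The lemma places no bound on the ratios $y_e$. The unknown solution may exceed the current flow by any factor on any arc, and this is why no width appears.

We can now describe the method. Set $r=1/(8q\lambda)$ and $\delta=\kappa r/4$. A round starts at an admissible point $\bar z$ with $\Gamma(\bar z)>\eta'$; the first one starts at $z^0$. It fixes $\mu=\Gamma(\bar z)/\Theta$, initializes the oracle with $\bar z$, $g(\bar z)$ and $\ell(\bar z)$, and calls Augment $n$ times. After each call it resets every listed arc together with its partner, using (3.2).

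If the oracle ever declares that there is no suitable circulation, we report that (1.3) is infeasible. Otherwise we read the flow at the end of the round. We stop if $\Gamma\le\eta'$, and start another round if not.

The quantities (3.2) depend only on an arc and its partner. Hence before each call the oracle holds $\tilde g=g(\tilde z)$ and $\tilde\ell=\ell(\tilde z)$, and $\tilde\ell_e|z_e-\tilde z_e|\le\delta$ for all $e$. We prove by induction that after $t\le n$ augmentations of a round the flow $z$ is admissible and

$$|\Gamma(z)-\Gamma(\bar z)|\le t\mu,\qquad\frac{a^T(z-\bar z)}\mu+\Psi(z)-\Psi(\bar z)\le-2\delta^2t. \tag{3.5}$$

Suppose that all flows so far have been admissible. Each $\tilde z_e$ is a coordinate of one of them, so $\tilde\ell_e\ge8q/\tilde z_e$. Let $z'$ be any vector with $\tilde\ell_e|z'_e-\tilde z_e|\le2\delta$ for all $e$. Then $|z'_e/\tilde z_e-1|\le\delta/(4q)$, so $z'>0$ and $|\ln(z'_e/\tilde z_e)|\le\delta/(3q)$.

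Both $\beta_e/z_e$ and $h_e/z_e$ are monomials in which the absolute values of the exponents sum to at most $3q$. Between $\tilde z$ and $z'$ they change by a factor within $\exp(\pm\delta)$. Consequently,

$$|g_e(z')-\tilde g_e|\le2\delta\tilde\ell_e,\qquad|\ell_e(z')-\tilde\ell_e|\le2\delta\tilde\ell_e. \tag{3.6}$$

Let $\Delta$ be the next circulation added. By (2.1), $\tilde g^T\Delta=-4\delta^2$ and $\|\Delta\|_{\tilde\ell}\le\delta$. Thus (3.6) applies on the whole segment from $z$ to $z+\Delta$, and there

$$g(z')^T\Delta\le-4\delta^2+2\delta^2=-2\delta^2 .$$

Integrating along the segment gives the second part of (3.5). The first part follows from (3.2), since

$$|a^T\Delta|/\mu\le|\tilde g^T\Delta|+\|\Delta\|_{\tilde\ell}\le1 .$$

As $n\mu=\Gamma(\bar z)/100$, the new flow has $\Gamma\ge0.99\,\Gamma(\bar z)\ge\eta'/2$. By the concavity of the logarithm, $\Theta\ln(\Gamma(z)/\Gamma(\bar z))\le a^T(z-\bar z)/\mu$. So (3.5) implies

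$$\Phi(z)\le\Phi(\bar z)-2\delta^2t. \tag{3.7}$$

The new flow is therefore admissible, and the induction is complete.

Next, suppose that (1.3) has a solution $z^*$. Throughout a round $\Gamma(z)/\mu\ge0.99\,\Theta$, so Lemma 2 applies. Together with (3.6) for $z'=z$, it gives

$$\tilde g^T\Delta^*\le\big(-2r(1-2\delta)+2\delta\big)\|\Delta^*\|_{\tilde\ell}\le-r\|\Delta^*\|_{\tilde\ell}.$$

The oracle must then augment. Hence a report of infeasibility is always correct.

If instead we stop with $\Gamma\le\eta'$, the final flow is admissible, and it satisfies (1.4) by (3.1). By (3.7) and Lemma 1, the number of completed rounds is at most

$$\frac{\lambda\Theta/2}{2\delta^2n}=O(\kappa^{-2}q^2\lambda^3)=O(\kappa^{-2}\varepsilon^{-2}\log^5R).$$

Lastly, Lemma 1 gives $|\ln z_e|=O(\log^2R)$, and $\mu\ge\eta'/\Theta$. With (3.1) and (3.2), this yields the stated bounds on the numbers given to the oracle. Proposition 2 is proved, and with it Theorems 1 and 2.

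**4. Flows over time.** Rounding every transit time up to a grid makes an error on each arc of a path. This is the source of the $N/\varepsilon^2$ layers in [8]. We instead round down for part of the flow on an arc and up for the rest, and prescribe the proportion by a side constraint. Unbiased rounding of delays has been used for constrained paths [7], and the averaging of delayed flows comes from [8]. The proportion is needed only to relative accuracy $\varepsilon$, but it is needed on every arc, whatever the size of its flow. Theorem 1 provides exactly this.

We prove Theorem 3 with $O(\varepsilon)$ in place of $\varepsilon$, and assume that $1/\varepsilon\ge2$ is an integer. Let $\xi=1/\lceil6M/\eta\rceil$, let $J$ be the least integer with $(1+\varepsilon)^{J-1}\ge U^2/\xi$, and let $L=J/\varepsilon$. Thus $L=O(\varepsilon^{-2}\log(MU/\xi))$.

Let $\chi$ be the probability density that equals $\chi_0(1+\varepsilon)^i$ on $[i,i+1)$ for $i=0,\dots,J-1$ and vanishes elsewhere. Let $\Xi$ be its distribution function. Then $\chi_0\le\xi/U^2$, and

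$$\chi(t')\le(1+\varepsilon)\chi(t)+\chi_0\qquad\text{whenever }t\le t'\le t+1. \tag{4.1}$$

For part (a), measure time in units of $T/L$, keeping the same symbols for the rescaled data. The horizon becomes $L$, and every positive capacity lies between $T/L$ and $U^2/L$. Write $\tau_e=m_e+p_e$, with $m_e$ an integer and $0\le p_e<1$.

For each commodity $k$, form a network with nodes $(v,j)$, $0\le j<L+J$. The supplies enter in the first layer, and the demands leave in the last. A storage arc of capacity $NU$ and zero cost joins $(v,j)$ to $(v,j+1)$. Each arc $e=(v,w)$ has an *early copy* from $(v,j)$ to $(w,j+m_e)$ and a *late copy* from $(v,j)$ to $(w,j+m_e+1)$, both of capacity $u^k_e$ and cost $c^k_e$. Copies with zero capacity, or with a head beyond the last layer, are omitted, and their flows are read as zero.

Let $x^k_{ej}$ be the flow on the late copy, and $y^k_{ej}$ the total flow on the two copies. On the union of the $K$ networks, impose the budget $C$ and the side constraints

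$$\sum_ky^k_{ej}\le u_e,\qquad y^k_{ej}\le u^k_e,\qquad p_ey^k_{ej}\le(1+\varepsilon)x^k_{ej}+\xi, \tag{4.2}$$

where arcs with $u_e=0$ have been deleted beforehand. This is an instance of (1.1) with $S=O(KML)$. Its data have a common denominator that is polynomial in $U$, $L$ and $1/\xi$. We suppress the index $k$ where it plays no role.

*From a flow over time to a layered flow.* Let $f$ have horizon $L$ and cost at most $C$. Put

$$\bar f_e(\theta)=\int\chi(J-\theta+t)\,f_e(t)\,dt .$$

This is an average of copies of $f$ delayed by amounts in $[0,J]$. It is therefore a flow over time with horizon $L+J$ and the same cost. Since $\int f_e\le U^2$, (4.1) gives

$$\bar f_e(\theta)\le(1+\varepsilon)\bar f_e(\theta')+\xi\qquad\text{whenever }\theta\le\theta'\le\theta+1. \tag{4.3}$$

Let layer $j$ stand for the interval $[j,j+1)$. Assign the flow that enters $e$ during $[j,j+1-p_e)$ to the early copy, and the flow that enters during $[j+1-p_e,j+1)$ to the late copy. Each part arrives in the layer to which its copy leads. Put the inventory at time $j+1$ on the storage arc that leaves layer $j$.

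The result is a flow in the layered network, within the budget and the first two constraints of (4.2). Integrating (4.3) with $\theta$ in the first interval and $\theta'$ in the second, we get

$$p_e(y_{ej}-x_{ej})\le(1+\varepsilon)(1-p_e)x_{ej}+\xi,$$

which implies the third constraint. So if the layered problem is infeasible, no flow over time has horizon $T$ and cost at most $C$.

*From a layered flow to a flow over time.* Apply Theorem 1 to the layered problem, with tolerances $\varepsilon$ and $\min\{\xi,\varepsilon T/L\}$. This takes $\varepsilon^{-2}(KML)^{1+o(1)}$ time, which is the bound claimed. Suppose that a flow is returned, and put $s=(1+\varepsilon)^3/(1-\varepsilon)$.

In terms of the early and late flows, the third constraint of (4.2) reads $p_e(y_{ej}-x_{ej})-(1+\varepsilon-p_e)x_{ej}\le\xi$. By (1.2), the returned flow therefore has $(1-\varepsilon)p_ey_{ej}\le(1+\varepsilon)^2x_{ej}+2\xi$. Treating the capacity rows in the same way, we obtain

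$$\sum_ky^k_{ej}\le su_e,\qquad y^k_{ej}\le su^k_e,\qquad(1+\varepsilon)\frac{p_e}s\,y^k_{ej}\le x^k_{ej}+2\xi. \tag{4.4}$$

Define the output by

$$f_e(\theta)=\frac1s\sum_jy_{ej}\,\chi(\theta/s-j),\qquad\text{so that}\qquad F_e(\theta)=\sum_jy_{ej}\,\Xi(\theta/s-j).$$

Each rate has $O(L)$ constant pieces. Their values are the convolution of $(y_{ej})_j$ with a truncated geometric sequence, so a linear recurrence computes them in $O(L)$ operations.

Since $\sum_j\chi(t-j)\le1$ for every $t$, (4.4) shows that all capacities hold. The total amount sent on each arc is the same as in the layered flow. Hence the cost is at most $C+\eta$, and the final inventories equal the demands. If $y_{ej}>0$, then $j+m_e+1\le L+J$, and the corresponding flow arrives by time $s(j+J)+\tau_e\le s(L+2J)$. The horizon is thus $(1+O(\varepsilon))L$.

It remains to bound the inventories. For $0\le h\le1$, integrate (4.1) with the later argument in $[t-h,t]$ and the earlier one in $[t-1,t-h]$. Adding $h(\Xi(t)-\Xi(t-h))$ to both sides gives

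$$\Xi(t)-\Xi(t-h)\le(1+\varepsilon)h\big(\Xi(t)-\Xi(t-1)\big)+\chi_0. \tag{4.5}$$

Fix $e$ and $\theta$, and take $h=p_e/s$ and $t_j=\theta/s-j-m_e$. Because $\tau_e/s\le m_e+h$, we have $F_e(\theta-\tau_e)\ge\sum_jy_{ej}\Xi(t_j-h)$. By (4.4) and (4.5),

$$y_{ej}\Xi(t_j-h)\ge(y_{ej}-x_{ej})\Xi(t_j)+x_{ej}\Xi(t_j-1)-2\xi\big(\Xi(t_j)-\Xi(t_j-1)\big)-\chi_0y_{ej}.$$

The differences $\Xi(t_j)-\Xi(t_j-1)$ sum to at most 1. The capacities of the copies give $\sum_jy_{ej}\le4U^2$. Therefore

$$F_e(\theta-\tau_e)\ge\sum_j\big[(y_{ej}-x_{ej})\Xi(t_j)+x_{ej}\Xi(t_j-1)\big]-6\xi. \tag{4.6}$$

In (4.6), the flow on a copy that ends in layer $i$ is multiplied by $\Xi(\theta/s-i)$. Let $D_i$ be the inflow minus the outflow at $(v,i)$ on early and late copies. Summing (4.6) over the arcs into $v$, and using $6M\xi\le\eta$, we obtain

$$I_v(\theta)+\eta\ \ge\ \alpha_v+\sum_iD_i\,\Xi(\theta/s-i)=\int\chi(t)\Big(\alpha_v+\sum_{i\le\theta/s-t}D_i\Big)\,dt .$$

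The expression in parentheses is the supply of $v$, the flow on one of its storage arcs, or its demand. It is nonnegative in each case. Thus $I_v(\theta)\ge-\eta$, and part (a) is proved.

*The least horizon.* Return to the original units, and apply part (a) with zero costs and

$$\eta=\min\{1/(2N),\ \varepsilon^2T/(KN^3)\}.$$

We claim that if it returns a flow, then an exact flow over time exists with horizon $(1+O(\varepsilon))T$.

The returned flow is exact for the supplies $\alpha_v+\eta$ and demands $\omega_v+\eta$. Its breakpoints are rational, so it is a flow in a finite time-expanded network. Decompose it into paths, and discard the cycles. For a fixed commodity, let $\pi_{vw}$ be the amount carried from $v$ to $w$. If $\pi_{vw}>0$, there is a simple path from $v$ to $w$, of transit time at most $(1+\varepsilon)T$, on arcs that the commodity may use.

The matrix $\pi$ has row sums $\alpha_v+\eta$ and column sums $\omega_w+\eta$. Its support therefore satisfies Hall's conditions for the margins $\alpha,\omega$ up to an error $N\eta<1$, and by integrality it satisfies them exactly. Hence some nonnegative matrix $\pi'$, with support contained in that of $\pi$, has margins $\alpha,\omega$. By dropping the cycles from a conformal decomposition of $\pi'-\pi$, we may assume that $|\pi'_{vw}-\pi_{vw}|\le N\eta$.

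Where $\pi'_{vw}<\pi_{vw}$, scale down the flow from $v$ to $w$. Where $\pi'_{vw}>\pi_{vw}$, send the difference along the simple path, released at a constant rate during $[0,\varepsilon T]$. Over all commodities, this adds a rate of at most $KN^3\eta/(\varepsilon T)\le\varepsilon$ to any arc. We now have exact inventories and demands, horizon $(1+2\varepsilon)T$, and capacities exceeded by a factor of at most $1+\varepsilon$.

Replace each $F_e(\theta)$ by $F_e(\theta/(1+\varepsilon))$. This restores the capacities and multiplies the horizon by $1+\varepsilon$. The inventories stay nonnegative, because $(\theta-\tau_e)/(1+\varepsilon)\ge\theta/(1+\varepsilon)-\tau_e$. The claim follows.

Unless all supplies already equal the demands, the least horizon $T^*$ is at least $1/(MU)$. If it is finite, it is at most $(K+1)NU$, since all flow can be sent along simple paths at total rate at most 1. Bisection over the multiples of $\varepsilon/(MU)$ up to this bound takes $O(\log(KMU/\varepsilon))$ applications of part (a). A rejected value $T$ is at most $T^*$, and an accepted value satisfies $T^*\le(1+O(\varepsilon))T$. This determines $T^*$ within a factor $1+O(\varepsilon)$, or shows that it is infinite, and completes the proof of Theorem 3.
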